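# Minimax Theory for Continuous-Time Dependent Censoring with a Confounder Measured Only at Sporadic Visits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Doubly robust theory for continuous-time censoring presupposes that the covariate path driving dropout is observed. We study the case in which the covariate is measured only at visits of bounded, unknown intensity, and never at dropout. We assume that the ratio of the dropout intensity to the visit intensity is a function of time and the current covariate value. The mean of a bounded outcome is then identified, with no Markov, parametric or completeness assumption. Suppose further that the covariate lies in a $d$-dimensional cube or torus, has a density bounded above and below, and is $\kappa$-Hölder in time in conditional mean. Put $\beta=1/(2\kappa)$. Let the ratio have Sobolev smoothness $\alpha\ge 2(d+1)+\beta$, let a weighted outcome regression have smoothness $s$, and let the kernel linking consecutive visits preserve $\lfloor s\rfloor+1$ derivatives. An explicit estimator that uses neither $s$ nor $\kappa$ attains the rate
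$$n^{-(\alpha+s_*)/(2\alpha+2\beta)},\qquad s_*=\min\{\beta,\max(s,\beta/2)\},$$
with an extra factor $\sqrt{\log n}$ at $s=\beta$. On the torus we prove a matching lower bound, apart from that factor. Root-$n$ Wald inference is therefore available when $s>\beta$, and root-$n$ estimation is in general impossible when $s<\beta$.

## 1 Introduction

Augmented inverse probability weighting is the standard correction for censoring that depends on a time-varying covariate (Robins and Rotnitzky, 1992; van der Laan and Robins, 2003). Ying (2023) places it in a general class of doubly robust estimating functions $H(\infty)Q(\infty)-\int H\,dQ$ and asks when such functions yield root-$n$ inference with flexibly estimated nuisance processes. In the leading example of that paper, both $H$ and $Q$ are functionals of a covariate path that is known at every instant.

Such a path is rarely available. A biomarker changes between visits, patients may attend because of its current level, and nobody measures it at the moment a patient is lost. Conditioning on the recorded values then generally fails to remove confounding (Zhang, Joffe and Small, 2011). One response is to assume that the relevant covariates change only at recorded times (Rytgaard, Gerds and van der Laan, 2022). Another is to model the trajectory (Wulfsohn and Tsiatis, 1997). A third is to smooth over nearby measurements, which is slower than root-$n$ even for a Cox regression coefficient (Cao et al., 2015).

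In this paper we determine what can be learned from the visits alone, when their expected number per subject stays bounded. Our structural assumption is that the ratio of the dropout and visit intensities depends only on time and the current covariate value. It gives identification, through an estimating function of Ying's form whose integrator jumps only at observed events. Under the regularity and smoothness conditions summarized in the abstract, we obtain the minimax exponent for covariates on a torus, and the same upper bounds on a cube. The exponent has two elbows, both set by the roughness $\kappa$ of the unobserved path. Root-$n$ inference is possible when the outcome smoothness $s$ exceeds $1/(2\kappa)$. The rate worsens as $s$ falls to $1/(4\kappa)$, and then stops worsening.

The main difficulty is that the value causing dropout is always missing, so earlier measurements must serve as instruments for it. The closest work is therefore on shadow variables (D'Haultfœuille, 2010; Li, Miao and Tchetgen Tchetgen, 2023) and proximal survival analysis (Ying, 2022). There, root-$n$ theory rests on the assumption that a certain integral equation has a solution, called a bridge or representer; Severini and Tripathi (2012) show that a condition of this kind is necessary in instrumental regression. Rates of the form $n^{-(\alpha+s)/(2\alpha+2\beta)}$ are known for linear functionals once a degree of ill-posedness $\beta$ is postulated (Breunig and Johannes, 2016). Here we construct the bridge and derive $\beta$ from the path regularity. The second elbow comes from the time structure of the problem.

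Several tools are borrowed. Moment conditions based on random sampling times were used for parametric Markov models by Duffie and Glynn (2004), and products over Poisson times by Beskos et al. (2006). Our estimator is of penalized minimum distance type (Chen and Pouzo, 2015) and is analyzed through a modulus of continuity (Donoho, 1994). The bridge construction adapts Coifman's Neumann series proof of the Calderón reproducing formula (see David, Journé and Semmes, 1985).

Section 2 introduces the estimating equations. Section 3 treats identification and the bridge, Section 4 gives the estimator and the minimax theory, and Section 5 discusses limitations. All proofs are in the Appendix.

## 2 Continuous-Time Estimating Equations from Sporadic Visits

### 2.1 General Class of Estimating Equations

Let $\mathbb X$ be the cube $[0,1]^d$ or the torus $(\mathbb R/\mathbb Z)^d$. The full data are $F=(T,Y,L,\rho)$. Here $T\in(0,1]$ is an event time truncated at the end of the study, and $Y\in[-1,1]$ is an outcome that becomes known at $T$. The covariate $L(t)\in\mathbb X$ and the visit intensity $\rho(t)$ are jointly measurable processes. The target is $\theta=\mathbb E(Y)$, which covers survival probabilities, restricted mean survival times and end-of-study outcomes.

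For a function $f$ on $[0,1]\times\mathbb X$, write $f_t=f\{t,L(t)\}$. Fix a constant $c_0>1$.

**Assumption 1** (Visits and dropout). We have $c_0^{-1}\le\rho(t)\le c_0$. There is a visit at time $0$, and given $F$ the later visits form a Poisson process with intensity $\rho(t)$. Given $F$, the censoring time $C$ is independent of the visits and has hazard $g_t\,\rho(t)$, for a deterministic function $g$ with $0\le g\le c_0$.

Both $\rho$ and $g$ are unknown. We observe $n$ independent copies of $\widetilde T=T\wedge C$, $\Delta=1(T\le C)$, $\Delta Y$, and the pairs $\{v,L(v)\}$ at visit times $v\le\widetilde T$.

Put $R(t)=1(\widetilde T\ge t)$ and $N_C(t)=1(C\le t,\Delta=0)$, and let $N_V(t)$ count the visits in $(0,t\wedge\widetilde T]$. For a candidate $f$ for $g$, define
$$dM_f(t)=dN_C(t)-f_t\,dN_V(t),\qquad Q_f(t)=\{1-N_C(t)\}\prod_{\text{visits }v\in(0,\,t\wedge\widetilde T]}(1+f_v).$$
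An *instrument* is a process $\psi(t)$ that is a measurable function of $t$ and of the times and values of the visits strictly before $t$, and that satisfies $\|\psi\|_V^2:=\mathbb E\int\psi^2\,dN_V<\infty$. Our estimating functions are
$$\Xi(\psi,f)=Y Q_f(1)+\int_0^1\psi\,dM_f-\theta. \tag{1}$$
They can be computed from the observed data. Note that $dQ_f=-Q_f(t-)\,dM_f$. For $f\ge0$, the first two terms of (1) therefore have the form $H(\infty)Q(\infty)-\int H\,dQ$ of Ying (2023), with $H(\infty)=Y$ and $H(t)=\psi(t)/Q_f(t-)$.

### 2.2 Examples and Importance

**Example 1** (Randomized visits). Dropout has hazard $\lambda\{t,L(t)\}$, and visits are scheduled at random at a constant rate $\rho$. Then $g=\lambda/\rho$.

**Example 2** (Symptom-driven visits). Dropout is as above, but patients attend with unknown intensity $\rho\{t,L(t)\}$. Both processes now depend on a value that is missing from the recorded history. Again $g=\lambda/\rho$.

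**Example 3** (A shared latent factor). Multiply both intensities in Example 2 by the same unobserved process, bounded above and below and possibly related to $Y$. The ratio $g$ is unchanged.

### 2.3 Where does the threshold come from?

Consider an error in $g$ that oscillates at frequency $q$ in the covariate. If $L$ moves about $u^\kappa$ in time $u$, the last measurement can be relied on to predict this error only when it is less than $q^{-1/\kappa}$ old. That is true for a fraction of order $q^{-1/\kappa}$ of the follow-up time, so the standard error at frequency $q$ is inflated by $q^{1/(2\kappa)}$. An outcome regression of smoothness $s$ gives this frequency a weight $q^{-s}$ in the target. Using a separate range of gaps for each frequency should thus give a finite variance when $s>1/(2\kappa)$.

## 3 Identification and Rate Robustness

### 3.1 Assumptions

Fix $\kappa\in(0,1]$ and put $\beta=1/(2\kappa)$.

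**Assumption 2** (Covariate process). For every $t\in[0,1]$, the measure $\mathbb P\{T\ge t,L(t)\in dl\}$ has a density between $c_0^{-1}$ and $c_0$. For $0<u\le t$,
$$\mathbb E\{|L(t)-L(t-u)|\mid L(t),T\ge t\}\le c_0u^\kappa .$$

Diffusive paths correspond to $\kappa=1/2$. Lipschitz paths and paths with a bounded rate of jumps correspond to $\kappa=1$.

Let $G(t)$ be the time since the last visit strictly before $t$, and let $Z(t)=L\{t-G(t)\}$ be the value recorded there. For $u\in(0,1]$, set
$$w_u(t)=u^{-1}1\{G(t)\le u\}\ \text{ if } t>u,\qquad w_u(t)=1\ \text{ if } t\le u.$$
Define a function $h$ and operators $K_u$ by
$$h(t,l)\,dl=\mathbb E\{Y\rho(t)1(T\ge t);\,L(t)\in dl\},$$
$$K_u\phi(t,l)\,dl=\mathbb E[R(t)\rho(t)w_u(t)\phi\{Z(t)\};\,L(t)\in dl].$$
In Examples 1 and 2, $h$ is the outcome regression multiplied by the visit intensity and the covariate density. The ratio $K_u\phi/K_u1$ regresses $\phi$ of the previous measurement on the current one, among visits at time $t$ with gap at most $u$. If $\phi$ also depends on $t$, then $K_u$ acts on $\phi(t,\cdot)$.

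Let $\mathcal C^s$ be the Hölder–Zygmund space on $\mathbb X$, which is the usual Hölder space for noninteger $s$.

**Assumption 3** (Smoothness of order $s>0$). With $r=\lfloor s\rfloor+1$, for all $t,u\in(0,1]$ and $\phi\in C^r(\mathbb X)$,
$$\|h(t,\cdot)\|_{\mathcal C^s}\le c_0,\qquad \|K_u\phi(t,\cdot)\|_{C^r}\le c_0\|\phi\|_{C^r}.$$

These conditions do not require a Markov property or smoothness in $t$. For instance, let $\operatorname{logit}L(t)=\operatorname{logit}U+X(t)$ coordinatewise. Here $U$ is uniform on the cube, and $X$ is any bounded process independent of $U$ with $\mathbb E|X(t)-X(t-u)|=O(u^\kappa)$ uniformly in $t$. Let the event hazard, $\rho$ and $g$ be functions of $\{t,L(t)\}$ that are bounded in $C^r(\mathbb X)$, and let $Y=1(T>t_0)$. Given $X$, the variable $L(t)$ has a smooth positive density, and every $L(v)$ is a smooth function of $L(t)$, with uniform bounds. Differentiation under the expectation gives Assumptions 2 and 3, for some $c_0$ and each $s<r$.

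### 3.2 Main Result

Let $\|\cdot\|_2$ be the Lebesgue $L^2$ norm on $[0,1]\times\mathbb X$, and define the weak norm
$$\|f\|_w=\sup_{\|\psi\|_V\le1}\Big|\mathbb E\int\psi f_t\,dN_V\Big|.$$
Under Assumptions 1 and 2 it is at most a constant times $\|f\|_2$. Throughout, $\lesssim$ hides constants that depend only on $d$, $\kappa$, $s$, $c_0$ and the integer $\alpha$ of Section 4.

**Theorem 1.** *(a) Under Assumption 1, $\mathbb E\int\psi\,dM_g=0$ for every instrument. Every bounded $f$ with the same property satisfies $\mathbb E\{YQ_f(1)\}=\theta$. Hence $\theta$ is identified.*

*(b) Under Assumptions 1–3 with $s>\beta$, there is an instrument $\psi^\dagger$, depending only on $\{t,G(t),Z(t)\}$, such that $\|\psi^\dagger\|_V\lesssim1$ and*
$$\mathbb E\int\psi^\dagger f_t\,dN_V=\iint hf\,dl\,dt\quad\text{for all bounded } f. \tag{2}$$
*For every instrument $\psi$ and every $f$ with $|f|\le c_0$,*
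$$|\mathbb E\,\Xi(\psi,f)|\lesssim\|f-g\|_w\big(\|\psi-\psi^\dagger\|_V+\|f-g\|_2\big). \tag{3}$$

### 3.3 Discussion and Implications

Equation (2) is the bridge equation, and its solvability is a conclusion of the theorem. The remainder (3) is a product of $L^2$-type errors, so no separate condition on a cross integral is needed, in contrast with Assumption 5 of Ying (2023). The robustness is asymmetric. A correct $g$ gives zero bias for every instrument, whereas a correct bridge leaves a bias of second order in $f-g$.

## 4 Minimax Estimation

### 4.1 Estimator Construction

Let $\mathcal H$ be the $L^2$ Sobolev space of integer order $\alpha$ on $[0,1]\times\mathbb X$. Let $m$ be the smallest power of two with $m\ge n^{1/(2\alpha)}\log n$. Let $\mathcal S$ be the tensor product of the following two spaces:

- piecewise polynomials of degree $\alpha$ in $t$ on $m$ equal intervals, with no continuity imposed;
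- tensor-product splines on $\mathbb X$ of degree $\alpha$, class $C^{\alpha-1}$ and mesh $1/m$.

Let $b(t,l)$ be a vector whose entries form an $L^2$-orthonormal basis of $\mathcal S$. Stack the instruments
$$z_j(t)=2^{-j/2}w_{2^{-j}}(t)\,b\{t,Z(t)\}\quad\big(0\le j\le\tfrac12\log_2n\big),\qquad z_*(t)=\int_{(0,t)}b_v\,dN_V(v)$$
into one vector $z(t)$. With $\mathbb P_n$ the sample mean and $\gamma\in\{1,1/\log n\}$, define
$$\hat g=\arg\min_{f\in\mathcal H}\Big\{n\Big|\mathbb P_n\int z\,dM_f\Big|^2+\gamma\|f\|_{\mathcal H}^2\Big\},\qquad \hat\theta=\mathbb P_n\{YQ_{\hat g}(1)\}. \tag{4}$$
The first step is a kernel ridge problem. The visit intensity is never estimated.

For a standard error, put $\hat Af=\mathbb P_n\int zf_t\,dN_V$, and let $\dot Q_f[k]$ be the derivative of $Q_f(1)$ in the direction $k$. Let $\hat k\in\mathcal H$ solve
$$n(\hat A\hat k)^\top\hat Ak+\gamma\langle\hat k,k\rangle_{\mathcal H}=\mathbb P_n(Y\dot Q_{\hat g}[k])\quad\text{for all }k\in\mathcal H .$$
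Set $\hat\psi=n(\hat A\hat k)^\top z$ and
$$\hat\sigma^2=\mathbb P_n\Big\{YQ_{\hat g}(1)+\int\hat\psi\,dM_{\hat g}-\hat\theta\Big\}^2 .$$

### 4.2 Assumptions

**Assumption 4** (Smooth intensity ratio). We have $\|g\|_{\mathcal H}\le c_0$, where $\alpha\ge2(d+1)+\beta$.

For $0<s<\alpha-1$, let $\mathcal P_s$ be the set of laws satisfying Assumptions 1–4. Let $\mathcal P_0$ be the set satisfying only Assumptions 1, 2 and 4. For $0\le s<\alpha-1$, define
$$s_*=\min\{\beta,\max(s,\beta/2)\},\qquad \varepsilon_n=n^{-(\alpha+s_*)/(2\alpha+2\beta)} .$$
In particular, $\varepsilon_n=n^{-1/2}$ exactly when $s\ge\beta$.

### 4.3 Main Results

**Theorem 2** (Upper bound). *Take $\gamma=1$. If $s\ne\beta$, then $\hat\theta-\theta=O_p(\varepsilon_n)$ uniformly over $\mathcal P_s$. If $s=\beta$, the same holds with $(\log n/n)^{1/2}$ in place of $\varepsilon_n$.*

**Theorem 3** (Root-$n$ inference). *Let $s>\beta$ and take $\gamma=1/\log n$. Along every sequence of laws in $\mathcal P_s$ with $\operatorname{Var}(Y)$ bounded away from zero, $\hat\sigma=O_p(1)$ and*
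$$\sqrt n(\hat\theta-\theta)/\hat\sigma\to\mathcal N(0,1)$$
*in distribution.*

**Theorem 4** (Lower bound). *Let $\mathbb X$ be the torus, and let $c_0$ exceed a constant depending on $(d,\kappa,s,\alpha)$. There is $c>0$ such that, for all large $n$,*
$$\inf_{\tilde\theta}\ \sup_{P\in\mathcal P_s}P\big(|\tilde\theta-\theta|\ge c\,\varepsilon_n\big)\ge\tfrac14 ,$$
*where the infimum is over all estimators. This remains true if it is known that $\rho\equiv1$.*

On the torus, $\varepsilon_n$ is thus the minimax rate for every $s\ne\beta$, and a single estimator attains it for all admissible $s$ and $\kappa$. Unknown, covariate-dependent visits cost nothing in rate compared with randomized visits. For a diffusive covariate, the root-$n$ threshold is $s=1$ and the second elbow is at $s=1/2$.

## 5 Discussion

Under Assumptions 1–4 with $s>1/(2\kappa)$, a bounded expected number of visits per subject is enough for root-$n$ inference about a population subject to continuous-time dependent censoring. The construction depends on irregular timing. Visits that happen to fall close together carry the information about the fine structure of the dropout mechanism.

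The results have limits. The intensity ratio may depend only on the current covariate value, and measurements are taken to be exact. The lower limit on $\alpha$ controls second-order terms and has not been optimized, and the estimator uses $\alpha$. The lower bound is proved on the torus, using paths with small jumps. At $s=\beta$ the two bounds differ by $\sqrt{\log n}$. Finally, we do not claim that the variance in Theorem 3 is the smallest possible.

## Appendix A: Proofs

Throughout, $n$ is large. All $O_p$ and $o_p$ statements follow from moment bounds that are uniform over the model. We write $\langle f,k\rangle=\iint fk\,dl\,dt$ and $N=N_V(1)$. The variable $N$ is stochastically dominated by a Poisson variable with mean $c_0$.

### A.1 Preliminaries

Consider the filtration that contains $F$ at time zero and records $N_C$ and $N_V$. These processes have intensities $Rg_t\rho$ and $R\rho$, and instruments are predictable. Hence $\mathbb E\int\psi f_t\,dN_V=\mathbb E\int R\rho\psi f_t\,dt$, and
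$$\mathbb E\Big(\int\psi\,dM_g\,\Big|\,F\Big)=0,\qquad \mathbb E\Big(\int\psi\,dM_g\Big)^2+\mathbb E\Big(\int|\psi|\,dN_V\Big)^2\lesssim\|\psi\|_V^2. \tag{5}$$
Put $I_f=\int_0^T\rho f_t\,dt$. The probability generating functional of the Poisson process gives
$$\mathbb E\{Q_f(1)\mid F\}=\exp(I_{f-g}). \tag{6}$$
Under Assumption 2, $h$ exists and is bounded, and $\mathbb E(YI_f)=\langle h,f\rangle$.

Define the instrument $\psi_f(t)=\int_{(0,t)}f_v\,dN_V(v)$. On $\{R(t)=1\}$, its mean given $(F,C)$ is $\int_0^t\rho f_v\,dv$. Since $\mathbb P(\Delta=1\mid F)\ge e^{-c_0^2}$,
$$\mathbb E I_f^2\lesssim\mathbb E\Big(\int R\rho f_t\,dt\Big)^2=2\,\mathbb E\int R\rho f_t\int_0^t\rho f_v\,dv\,dt=2\,\mathbb E\int\psi_ff_t\,dN_V. \tag{7}$$
Also $\|\psi_f\|_V^2\lesssim\mathbb E\int f_t^2\,dN_V$, which is $\lesssim\|f\|_2^2$ under Assumption 2.

Given $(F,C)$ and on $\{R(t)=1\}$, the gap $G(t)$ has a density bounded above and below on $(0,t)$, together with an atom at $t$. Fix $t$ and write $K_u\phi(t,l)=\int\phi(y)\,k_u(l,dy)$ and $p_u=K_u1$. Integrating Assumption 2 over the gap gives
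$$p_u\asymp1,\qquad\int|y-l|\,k_u(l,dy)\lesssim u^\kappa,\qquad\iint\phi(y)\,k_u(l,dy)\,dl\lesssim\int\phi(y)\,dy\quad(\phi\ge0). \tag{8}$$
The last bound uses $R(t)\le1\{T\ge t-G(t)\}$.

Let $\mathcal V_k$ be the spline space on $\mathbb X$ of degree $\alpha$ and mesh $2^{-k}$. For Theorem 1, take any integer $\alpha>s+1$. We use the following standard facts (DeVore and Popov, 1988; Schumaker, 2007). There are linear quasi-interpolants $S_k$ into $\mathcal V_k$ such that, for $0\le j\le\alpha-1$ and $\phi\in\mathcal V_k$,
$$\|S_ky\|_{C^j}\lesssim\|y\|_{C^j},\qquad\|y-S_ky\|_\infty\lesssim2^{-kj}\|y\|_{C^j},\qquad\|\phi\|_{C^j}\lesssim2^{kj}\|\phi\|_\infty .$$
With $D_0=S_0$ and $D_k=S_k-S_{k-1}$, the norm $\sup_k2^{ks}\|D_ky\|_\infty$ is equivalent to $\|y\|_{\mathcal C^s}$ for $0<s<\alpha-1$. On a Sobolev ball of order $\alpha$, the $L^2$ approximation error at mesh $1/q$ is $O(q^{-\alpha})$.

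**Lemma 1.** *Under Assumptions 1 and 2, there is $c_1>0$ with the following property. If $\phi(t,\cdot)\in\mathcal V_k$ for all $t$ and $2^ku^\kappa\le c_1$, then $\langle K_u\phi,\phi\rangle\gtrsim\|\phi\|_2^2$ and $\|K_u\phi\|_2\lesssim\|\phi\|_2$.*

*Proof.* Put $q=2^k$ and $x=(qu^\kappa)^{1/3}\le1$. Split
$$(K_u\phi-p_u\phi)(l)=\int\{\phi(y)-\phi(l)\}\,k_u(l,dy)$$
according to whether $|y-l|\le x/q$.

The near part is $\lesssim(x/q)\sup_{|y-l|\le1/q}|\nabla\phi(y)|$. By equivalence of norms for polynomials on each cell, its $L^2$ norm is $\lesssim x\|\phi\|_2$.

By (8), the far region has mass $\lesssim qu^\kappa/x=x^2$. By Cauchy–Schwarz, the square of the far part is $\lesssim x^2\int\{\phi(y)^2+\phi(l)^2\}\,k_u(l,dy)$. By (8) again, this integrates to $\lesssim x^2\|\phi\|_2^2$.

Thus $\|K_u\phi-p_u\phi\|_2\lesssim x\|\phi\|_2$, and the claims follow from $p_u\asymp1$. ∎

**Lemma 2.** *Suppose Assumptions 1–3 hold. Let $\Pi$ be either the identity or the $L^2(dt)$ projection onto the piecewise polynomials of Section 4.1. There are an integer $k_0\lesssim1$ and functions $\phi_k=\Pi\phi_k$, $k\ge0$, such that*
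$$\phi_k(t,\cdot)\in\mathcal V_{k+k_0},\qquad\|\phi_k\|_\infty\lesssim2^{-ks},\qquad\Pi\sum_{k\ge0}K_{u_k}\phi_k=\Pi h,$$
*where $u_k=2^{-\lceil(k+k_0)/\kappa\rceil}$.*

*Proof.* In this proof every norm in $l$ includes a supremum over $t$, and the implied constants do not depend on $k_0$. The projection $\Pi$ commutes with $S_k$ and is bounded in each of these norms, uniformly in $m$. Let $\mathcal Y$ be the Banach space of functions $y=\Pi y$, continuous in $l$, with $\|y\|_{\mathcal Y}=\sup_k2^{ks}\|D_ky\|_\infty<\infty$.

On the range of $\Pi$, the map $y\mapsto\Pi(p_uy)$ has an inverse $\Gamma_u$ that is bounded in $C^j$ for $0\le j\le r$. If $\Pi$ is the identity, $\Gamma_u$ is division by $p_u$. Otherwise, on each time interval the map multiplies the orthonormal polynomial coefficients by a symmetric matrix depending on $l$. Its eigenvalues are $\asymp1$ by (8), and its entries are bounded in $C^r$ by Assumption 3.

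For $\|y\|_{\mathcal Y}\le1$, define $\phi_k[y]=S_{k+k_0}\Gamma_{u_k}D_ky$. Both $\phi_k[y]$ and $\Gamma_{u_k}D_ky$ have $C^j$ norm $\lesssim2^{k(j-s)}$ for $0\le j\le r$. Let
$$e_k=\Pi K_{u_k}\phi_k[y]-D_ky=\Pi(K_{u_k}-p_{u_k})\phi_k[y]+\Pi\{p_{u_k}(S_{k+k_0}-1)\Gamma_{u_k}D_ky\}.$$
The first expression and Assumption 3 give $\|e_k\|_{C^r}\lesssim2^{k(r-s)}$. The second expression and (8) give
$$\|e_k\|_\infty\lesssim(u_k^\kappa+2^{-k-k_0})\,2^{k(1-s)}\lesssim2^{-k_0-ks}.$$
Since $\|D_ie_k\|_\infty\lesssim\min(\|e_k\|_\infty,2^{-ir}\|e_k\|_{C^r})$, for every $i$ we obtain
$$2^{is}\Big\|D_i\sum_ke_k\Big\|_\infty\lesssim\sum_{k}\min\{2^{-k_0+(i-k)s},\,2^{-(i-k)(r-s)}\}\lesssim2^{-k_0(1-s/r)} .$$
Now $\sum_kD_ky=y$. For a large enough fixed $k_0$, the linear map $y\mapsto\Pi\sum_kK_{u_k}\phi_k[y]$ is therefore within $1/2$ of the identity on $\mathcal Y$. It has an inverse of norm at most $2$. Apply this inverse to $\Pi h$. ∎

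### A.2 Proof of Theorem 1

Put $\delta=f-g$. By (5), $\mathbb E\int\psi\,dM_f=-\mathbb E\int\psi\delta_t\,dN_V$, which vanishes for $f=g$. If it vanishes for all instruments, take $\psi=\psi_\delta$. Then $I_\delta=0$ almost surely by (7), and (6) gives part (a).

For part (b), apply Lemma 2 with $\Pi$ the identity, and set
$$\psi^\dagger(t)=\sum_kw_{u_k}(t)\,\phi_k\{t,Z(t)\}.$$
Since $w_u\le1/u$, (8) shows that the $k$th term has norm $\lesssim u_k^{-1/2}2^{-ks}\lesssim2^{k(\beta-s)}$. The series therefore converges in $\|\cdot\|_V$. By the definition of $K_u$,
$$\mathbb E\int w_u(t)\phi\{t,Z(t)\}f_t\,dN_V=\langle K_u\phi,f\rangle, \tag{9}$$
and summing over $k$ proves (2). Finally, (2) and (6) give
$$\mathbb E\,\Xi(\psi,f)=\mathbb E\{Y(e^{I_\delta}-1-I_\delta)\}+\mathbb E\int(\psi^\dagger-\psi)\delta_t\,dN_V .$$
In absolute value, the first term is $\lesssim\mathbb EI_\delta^2\lesssim\|\delta\|_2\|\delta\|_w$ by (7). The second is at most $\|\psi-\psi^\dagger\|_V\|\delta\|_w$. ∎

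### A.3 Proof of Theorem 2

**Step 1: notation.** Let $J$ be the dimension of $z$ and put $\bar d=d+1$. Then $J\lesssim n^{\bar d/(2\alpha)}(\log n)^{\bar d+1}$, so $J=o(n^{1/4})$.

For $i\le j$, the bound $w_{2^{-i}}\le2^i$ and (8) give
$$\mathbb E\int|a_i^\top z_i|\,|a_j^\top z_j|\,dN_V\lesssim2^{-(j-i)/2}|a_i||a_j|.$$
Together with $\|\psi_f\|_V\lesssim\|f\|_2$, this yields
$$\|a^\top z\|_V\lesssim|a|\quad(a\in\mathbb R^J),\qquad\mathbb E\int|z|^2\,dN_V\lesssim J. \tag{10}$$

Let $Af=\mathbb E\int zf_t\,dN_V$, with blocks $A_jf$ and $A_*f$. Give $\mathcal H$ the inner product
$$\langle f,k\rangle_n=n(Af)^\top Ak+\gamma\langle f,k\rangle_{\mathcal H}.$$
Let $\omega_2$, $\omega_\infty$ and $\omega_h$ be the suprema of $\|f\|_2$, $\|f\|_\infty$ and $|\langle h,f\rangle|$ over $\|f\|_n\le1$.

Let $q$ be the smallest power of two with $q\ge n^{1/(2\alpha+2\beta)}$. Then $q\le m$ and $n^{-1/2}\asymp q^{-\alpha-\beta}$. Since $\alpha>\beta$, every dyadic gap $u\gtrsim q^{-2\beta}$ is represented in $z$. For such a gap $u=2^{-j}$ and $\phi\in\mathcal S$, (9) gives
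$$|\langle K_u\phi,f\rangle|\le u^{-1/2}\|\phi\|_2\,|A_jf|. \tag{11}$$

**Step 2: the moduli.** Let $\|f\|_n\le1$, so that $|Af|\le n^{-1/2}$ and $\|f\|_{\mathcal H}\le\gamma^{-1/2}$. Let $\phi$ be the $L^2$ projection of $f$ onto the subspace of $\mathcal S$ with spatial mesh $1/q$. Then $\|f-\phi\|_2\lesssim\gamma^{-1/2}q^{-\alpha}$. Choose a dyadic $u\asymp q^{-2\beta}$ to which Lemma 1 applies. By (11),
$$\|\phi\|_2^2\lesssim\langle K_u\phi,f\rangle+\langle K_u\phi,\phi-f\rangle\lesssim\|\phi\|_2\,(q^\beta n^{-1/2}+\gamma^{-1/2}q^{-\alpha}).$$
This bounds $\omega_2$. The Gagliardo–Nirenberg inequality $\|f\|_\infty\lesssim\|f\|_2^{1-\bar d/(2\alpha)}\|f\|_{\mathcal H}^{\bar d/(2\alpha)}$ then bounds $\omega_\infty$:
$$\omega_2\lesssim\gamma^{-1/2}q^{-\alpha},\qquad\omega_\infty\lesssim\gamma^{-1/2}q^{-\alpha+\bar d/2}.$$
Up to logarithms, $J$ is of order $q^{\bar d(1+\beta/\alpha)}$. Since $\alpha\ge2\bar d+\beta$ and $\bar d\beta/\alpha<\min(\bar d,\beta)$,
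$$J\omega_\infty\to0,\qquad\sqrt n\,J\omega_2^2\to0. \tag{12}$$

We bound $\omega_h$ in two ways. First, let $f^\circ$ be the projection of $f$ onto $\mathcal S$, so that $\|f-f^\circ\|_2\lesssim\gamma^{-1/2}m^{-\alpha}\le n^{-1/2}$. By (7) and $\psi_f=\psi_{f^\circ}+\psi_{f-f^\circ}$,
$$\langle h,f\rangle^2\le\mathbb EI_f^2\lesssim\|f^\circ\|_2|A_*f|+\|f-f^\circ\|_2\|f\|_2\lesssim n^{-1/2}\omega_2 .$$
Hence, without Assumption 3,
$$\omega_h\lesssim\gamma^{-1/4}q^{-\alpha-\beta/2}. \tag{13}$$

Second, under Assumption 3, apply Lemma 2 with the piecewise polynomial projection. The function $h-\sum_kK_{u_k}\phi_k$ is bounded and orthogonal to $\Pi f$, and $\|f-\Pi f\|_2\lesssim n^{-1/2}$. Therefore
$$\langle h,f\rangle=\sum_k\langle K_{u_k}\phi_k,f\rangle+O(n^{-1/2}).$$
The terms with $2^{k+k_0}>q$ sum to $O(q^{-s}\omega_2)$. In the other terms $\phi_k\in\mathcal S$, and the gaps $u_k\ge q^{-2\beta}/2$ are distinct because $\kappa\le1$. Applying (11) and Cauchy–Schwarz over $k$ gives
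$$\omega_h\lesssim n^{-1/2}\Big(\sum_{k:\,2^k\le q}4^{k(\beta-s)}\Big)^{1/2}+\gamma^{-1/2}q^{-\alpha-s}. \tag{14}$$
For $\gamma=1$, (13) and (14) bound $\omega_h$ by the rate stated in Theorem 2. For $s>\beta$, (14) gives $\omega_h\lesssim n^{-1/2}$ for both values of $\gamma$.

**Step 3: the fitted ratio.** With respect to $\|\cdot\|_n$, each point evaluation has norm at most $\omega_\infty$. The map $f\mapsto\int zf_t\,dN_V$ therefore has Hilbert–Schmidt norm at most $\omega_\infty\int|z|\,dN_V$. By (5) and (10),
$$\sqrt n\,\|\hat A-A\|=O_p(\sqrt J\,\omega_\infty). \tag{15}$$
Put $\delta=\hat g-g$ and $\zeta=\mathbb P_n\int z\,dM_g$. By the same bounds, $\sqrt n|\zeta|=O_p(\sqrt J)$. The normal equations for (4) read
$$n(\hat A\delta)^\top\hat Ak+\gamma\langle\delta,k\rangle_{\mathcal H}=n\zeta^\top\hat Ak-\gamma\langle g,k\rangle_{\mathcal H}\qquad(k\in\mathcal H).$$
Taking $k=\delta$ and using (12) and (15) gives $\|\delta\|_n=O_p(\sqrt J)$. In particular, $\|\delta\|_\infty=O_p(\sqrt J\omega_\infty)=o_p(1)$. Replacing $\hat A$ by $A$ now gives
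$$\langle\delta,k\rangle_n=n\zeta^\top Ak-\gamma\langle g,k\rangle_{\mathcal H}+O_p(J\omega_\infty)\|k\|_n .$$
Let $k_n$ represent the functional $\langle h,\cdot\rangle$ in $\langle\cdot,\cdot\rangle_n$, so that $\|k_n\|_n=\omega_h$. Put $a_n=nAk_n$. This vector is deterministic, $|a_n|\le\sqrt n\,\omega_h$, and
$$\langle h,\delta\rangle=a_n^\top\zeta+O(\sqrt\gamma\,\omega_h)+o_p(\omega_h). \tag{16}$$

**Step 4: the product weight.** Define $[k]^2=(2c_0+4)^N\int k_t^2\,dN_V$. Expanding the finite product shows that, when $\|\delta\|_\infty\le1$,
$$|Q_{\hat g}(1)-Q_g(1)-\dot Q_g[\delta]|\le[\delta]^2,\qquad|\dot Q_{\hat g}[k]-\dot Q_g[k]|\le[\delta]\,[k]. \tag{17}$$
The Mecke formula, applied given $(F,C)$, yields $\mathbb E[k]^2\lesssim\|k\|_2^2$. With respect to $\|\cdot\|_n$, the quadratic form $[k]^2$ has Hilbert–Schmidt norm at most $(2c_0+4)^NN\omega_\infty^2$, and the linear form $Y\dot Q_g[k]$ has norm at most $(1+c_0)^NN\omega_\infty$. By (6), the linear form has mean $\langle h,k\rangle$. Chebyshev's inequality in Hilbert space and (12) give
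$$\sup_{\|k\|_n\le1}\mathbb P_n[k]^2=O_p\Big(\omega_2^2+\frac{\omega_\infty^2}{\sqrt n}\Big)=o_p\Big(\frac1{J\sqrt n}\Big),\qquad \sup_{\|k\|_n\le1}\big|\mathbb P_n(Y\dot Q_g[k])-\langle h,k\rangle\big|=O_p\Big(\frac{\omega_\infty}{\sqrt n}\Big). \tag{18}$$
Let $\Phi_n=\Xi(a_n^\top z,g)$. Combining (16)–(18) with $\|\delta\|_n=O_p(\sqrt J)$,
$$\hat\theta-\theta=\mathbb P_n\Phi_n+O(\sqrt\gamma\,\omega_h)+o_p(\omega_h+n^{-1/2}). \tag{19}$$
By (5), (6) and (10), $\mathbb E\Phi_n=0$ and $\mathbb E\Phi_n^2\lesssim1+n\omega_h^2$. Hence $\hat\theta-\theta=O_p(n^{-1/2}+\omega_h)$, and Step 2 completes the proof. ∎

### A.4 Proof of Theorem 3

Now $\omega_h\lesssim n^{-1/2}$, $|a_n|\lesssim1$ and $\gamma\to0$. So (19) becomes $\hat\theta-\theta=\mathbb P_n\Phi_n+o_p(n^{-1/2})$. Since $\mathbb E(\Phi_n\mid F)=Y-\theta$,
$$\operatorname{Var}(Y)\le\sigma_n^2:=\mathbb E\Phi_n^2\lesssim1 .$$
The basis satisfies $\sup|b|^2\lesssim J$, so $|z(t)|\lesssim n^{1/4}\sqrt J(1+N)\lesssim n^{3/8}(1+N)$. It follows that $\mathbb E|\Phi_n|^{10}\lesssim n^{15/4}=o(n^4)$, which implies Lindeberg's condition. Therefore $\sqrt n\,\mathbb P_n\Phi_n/\sigma_n\to\mathcal N(0,1)$ and $\mathbb P_n\Phi_n^2-\sigma_n^2=o_p(1)$.

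It remains to compare $\hat\sigma^2$ with $\mathbb P_n\Phi_n^2$. Apply (15), (17) and (18) to the equations defining $\hat k$ and $k_n$. With (12), this gives
$$\|\hat k-k_n\|_n=O_p\Big(\sqrt J\,\omega_\infty\omega_h+\frac{\omega_\infty}{\sqrt n}\Big)+o_p\Big(\frac{\sqrt J}{J\sqrt n}\Big)=o_p\{(nJ)^{-1/2}\}.$$
By (15) again, $\hat a=n\hat A\hat k$ satisfies $|\hat a-a_n|=o_p(J^{-1/2})$. The quantity squared in the definition of $\hat\sigma^2$ differs from $\Phi_n$ by
$$Y\{Q_{\hat g}(1)-Q_g(1)\}+(\hat a-a_n)^\top\int z\,dM_g-\hat a^\top\int z\,\delta_t\,dN_V-(\hat\theta-\theta).$$
By (5) and (10), the empirical $L^2$ norm of this difference is
$$O_p\big(\sqrt J\,|\hat a-a_n|+\sqrt J\,\|\delta\|_\infty+n^{-1/2}\big)=o_p(1).$$
Thus $\hat\sigma-\sigma_n=o_p(1)$. ∎

### A.5 Proof of Theorem 4

It suffices to find two laws in $\mathcal P_s$ whose targets differ by order $\varepsilon_n$ and whose observed-data laws have $\chi^2$ divergence at most $1/(2n)$. Their $n$-fold products are then within $1/2$ in total variation, and Le Cam's two-point argument applies. We take $T\equiv1$ and $\rho\equiv1$.

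If $s\ge\beta$, let $g\equiv1$ and let $L$ be uniform and constant in time. Let $Y$ be an independent sign with mean $0$ or $n^{-1/2}/2$. These two laws suffice. From now on let $s<\beta$, so that $s_*\ge\max(s,\beta/2)$.

**Step 1: construction.** With $q$ as in Section A.3 and a small constant $c_2\in(0,1]$, put
$$e(l)=\cos(2\pi ql_1),\qquad\eta_0=q^{-s_*}/2,\qquad\eta=\eta_0e,\qquad a=c_2q^{-\alpha}.$$
Under $P_0$, let $g\equiv1$. Draw independently a fair sign $Y$, a uniform point $U\in\mathbb X$, and a Poisson process of *refresh times* with rate $q^{2\beta}$. On the $i$th interval between refresh times, set $L=U+q^{-1}V_i\mathbf e_1$, where $\mathbf e_1$ is the first coordinate vector. Given the variables already drawn, the $V_i$ are independent with density
$$v\mapsto1+Y\eta(U+q^{-1}v\mathbf e_1),\qquad v\in[0,1].$$
This is a density because $v$ runs through one period of $\eta$. Given $Y$, the variable $L(t)$ has density $1+Y\eta$. Marginally it is uniform.

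Put $\delta=ae-c_a$, where $c_a=\log\mathbb E_0\exp(a\int_0^1e_t\,dt)=O(a^2)$. Under $P_1$, let the full data have density $\exp(\int_0^1\delta_t\,dt)$ with respect to $P_0$, and let $g=1+\delta$. Then
$$\theta(P_1)-\theta(P_0)=\mathbb E_0\Big[Y\Big\{\exp\Big(\int_0^1\delta_t\,dt\Big)-1\Big\}\Big]=\frac{a\eta_0}2+O(a^2),$$
which is of order $q^{-\alpha-s_*}\asymp\varepsilon_n$.

**Step 2: membership in $\mathcal P_s$.** We check $P_1$; the case $a=0$ gives $P_0$. Assumptions 1 and 4 hold because $aq^\alpha\le1$. The full-data likelihood ratio is bounded above and below, and hence so is the density of $L(t)$. An increment of $L$ is at most $1/q$ and requires a refresh. Its conditional mean over a gap $u$ is therefore
$$\lesssim q^{-1}\min(1,q^{1/\kappa}u)\le u^\kappa .$$
This proves Assumption 2, which is all that remains when $s=0$.

For Assumption 3, condition under $P_0$ on $Y$ and the refresh times. By periodicity, the integral of $(1+Y\eta)e^{\tau\delta}$ over one draw $V_i$ does not depend on $U$, for any constant $\tau$. Integrating out every draw except the current one gives
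$$h(t,l)=\mathbb E_0\big[Y\{1+Y\eta(l)\}\,\varpi\,e^{\tau\delta(l)}\big],$$
where $\tau\in[0,1]$ and $\varpi=1+O(a)$ depend only on $t$, $Y$ and the refresh times. The function $\eta$ is bounded in $\mathcal C^s$, and $e^{\tau\delta}$ is bounded in $C^r$. So $h(t,\cdot)$ is bounded in $\mathcal C^s$.

For $K_u$, the likelihood ratio times the probability of being at risk is $e^{-t}\exp(\int_t^1\delta_v\,dv)$. Integrating out the future draws leaves a weight $e^{-t}\varpi e^{\tau\delta(l)}$. Now $\tau\in[0,1]$ and $\varpi=1+O(a)$ depend only on $t$, $Y$ and the refresh times after $t$. Define
$$\pi_0=\mathbb E_0(\varpi e^{\tau\delta}),\qquad\pi_1=\mathbb E_0(Y\varpi e^{\tau\delta}),\qquad\mathcal M\phi(l)=\int_0^1\!\!\int_0^1\phi\{l+q^{-1}(v-v')\mathbf e_1\}\,dv\,dv' .$$
The functions $\pi_0$ and $\pi_1$ are bounded in $C^r$, and $\|\pi_1\|_\infty\lesssim a\le1/q$.

Given $Y$ and $L(t)=l$, the mean of $\phi$ at an earlier draw is $\mathcal M\{(1+Y\eta)\phi\}(l)$. Hence $K_u\phi(t,\cdot)$ is a combination, with bounded weights not depending on $l$, of
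$$(\pi_0+\eta\pi_1)\phi\qquad\text{and}\qquad(\pi_0+\eta\pi_1)\mathcal M\phi+(\pi_1+\eta\pi_0)\mathcal M(\eta\phi). \tag{20}$$
These correspond to no refresh and to at least one refresh during the gap.

The derivatives of $\eta$ up to order $r-1$ are bounded, and those of order $r$ are $O(q)$. Leibniz's rule gives
$$\|\eta y\|_{C^r}\lesssim\|y\|_{C^r}+q\|y\|_\infty .$$
The operator $\mathcal M$ commutes with derivatives, averages over distances at most $1/q$, and annihilates $\eta$ and all its derivatives. Therefore
$$\|\mathcal M(\eta\phi)\|_\infty\lesssim q^{-1}\|\phi\|_{C^1},\qquad\|\mathcal M(\eta\phi)\|_{C^r}\lesssim\|\phi\|_{C^r}.$$
Both functions in (20) thus have $C^r$ norm $\lesssim\|\phi\|_{C^r}$, and Assumption 3 holds.

**Step 3: the divergence.** Consider the joint likelihood ratio of the full data, $(\widetilde T,\Delta)$ and the visits. On $\{\Delta=1\}$ it equals exactly $1$, because the tilt cancels the change in the censoring hazard. On $\{C=t<1\}$ it equals
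$$(1+\delta_t)\exp\Big(\int_t^1\delta_v\,dv\Big)=1+a\Big(e_t+\int_t^1e_v\,dv\Big)+O(a^2). \tag{21}$$
Let $\mathcal G$ be generated by the observed data, $U$ and the refresh times. The divergence on $\mathcal G$ bounds the observed-data divergence. Under $P_0$, censoring and visits are independent of all the other variables.

Suppose that $C=t<1$ and that a refresh falls between the last visit and $t$. Then every $L(v)$ with $v\ge t$ is an unobserved draw, so $\mathbb E_0(e_v\mid\mathcal G,Y)=Y\eta_0/2$. The sign $Y$ is unobserved too. At most $N+1$ draws have been seen, each with likelihood $1+Y\eta$, so $|\mathbb E_0(Y\mid\mathcal G)|\lesssim(N+1)\eta_0$. The conditional mean of (21) is therefore
$$1+O\{a\eta_0^2(N+1)+a^2\}.$$
For the remaining censored subjects it is $1+O(a)$. Their probability is at most
$$\int_0^1\mathbb E_0\exp\{-q^{2\beta}G(t)\}\,dt\le2q^{-2\beta}.$$
Since $4s_*\ge2\beta$ and $\alpha\ge\beta$,
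$$\chi^2\lesssim a^2\eta_0^4+a^4+a^2q^{-2\beta}\lesssim c_2^2\,q^{-2\alpha-2\beta}\le c_2^2/n .$$
Choosing $c_2$ small completes the proof. ∎
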